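\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sharp Restricted Isometry Bound\\ in Nonconvex Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-1 nonconvex matrix recovery has no spurious second-order critical points when the measurements satisfy the restricted isometry property (RIP) with constant $\delta<1/2$, and this threshold is sharp. Zhang, Sojoudi, and Lavaei proved this by using semidefinite duality to optimize over all possible counterexamples. We give a half-page proof of the guarantee. It uses the gradient in one direction, the Hessian in one direction, RIP on three explicit matrices, and the inequality $a^2+b^2\ge2ab$. It has no auxiliary optimization problem, no parameter to tune, and no case analysis. The same setup yields the accompanying local guarantee, and changing one step yields the known threshold of $1/2$ at every rank.
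\end{abstract}

\section{Introduction}

In \emph{low-rank matrix recovery}, we observe the image $\cA(M^\star)\in\R^m$ of an $n\times n$ matrix $M^\star\succeq0$ of rank at most $r$ under a known linear map $\cA$, and wish to find $M^\star$. A popular method is to run local search on the factored problem
\begin{equation}\label{eq:prob}
\underset{X\in\R^{n\times r}}{\text{minimize}}\quad f(X)\equiv\|\cA(XX^T-M^\star)\|^2 .
\end{equation}
Local search can be expected to reach a \emph{second-order critical point}, at which $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. Since $f$ is nonconvex, this point might be \emph{spurious}, meaning that $XX^T\ne M^\star$. The usual hypothesis for excluding such points is that $\cA$ nearly preserves the norms of low-rank matrices~\cite{rfp}.

\begin{defn}[Restricted Isometry Property]
Let $0\le\delta<1$. A linear map $\cA:\R^{n\times n}\to\R^m$ satisfies $\delta$-RIP if
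\[
\rank(M)\le2r\quad\implies\quad(1-\delta)\|M\|_F^2\le\|\cA(M)\|^2\le(1+\delta)\|M\|_F^2 .
\]
\end{defn}

Bhojanapalli et al.~\cite{bns} and Ge et al.~\cite{gjz} showed that $\delta<1/5$ excludes spurious second-order critical points, by exhibiting a direction of negative curvature. Zhang et al.~\cite{zjsl} found a counterexample with $\delta=1/2$. Zhang, Sojoudi, and Lavaei~\cite{zsl} then proved that $1/2$ is the true threshold for $r=1$, through a much longer argument based on semidefinite programming. In this paper, we obtain the sharp threshold from a direct computation of a few lines.

\section{Main Results}

Our contribution is a simple proof of the following result, which is the main theorem of~\cite{zsl} (Theorem~3 there).

\begin{thm}[Global guarantee]\label{thm:global}
Let $r=\rank(M^\star)=1$.
\begin{itemize}
\item If $\cA$ satisfies $\delta$-RIP with $\delta<1/2$, then
\[
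\nabla f(x)=0,\quad\nabla^2f(x)\succeq0\quad\iff\quad xx^T=M^\star .
\]
\item If $1/2\le\delta<1$ and $n\ge2$, then there are a map $\cA^\star$ satisfying $\delta$-RIP and a point $x\in\R^n$ at which $f^\star(x)=\|\cA^\star(xx^T-M^\star)\|^2$ obeys
\[
\|x\|^2=\tfrac12\|M^\star\|_F,\qquad f^\star(x)=\tfrac34\|M^\star\|_F^2,\qquad\nabla f^\star(x)=0,\qquad\nabla^2f^\star(x)\succeq8\,xx^T .
\]
\end{itemize}
\end{thm}

The condition $n\ge2$ is implicit in~\cite{zsl}. It is needed because, for $n=1$, the function $f$ is a positive multiple of $(x^2-M^\star)^2$.

The idea is to split the error as $xx^T-M^\star=T-N$, with $T$ tangent and $N$ normal to the rank-1 matrices at $xx^T$, and to apply RIP to the \emph{reweighted} matrices $2T-N$ and $2T+N$. These have the same Frobenius norm, and at a critical point their images are related by the identity
\[
9\|\cA(2T-N)\|^2=\|\cA(2T+N)\|^2+8f(x).
\]
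The Hessian condition bounds the last term, and the result is $9(1-\delta)\le3(1+\delta)$ at any spurious second-order critical point. Section~\ref{sec:main} contains the whole argument, and Section~\ref{sec:counter} verifies the counterexample.

Two further known results follow with little extra work. Neither is used in the proof of Theorem~\ref{thm:global}. The first consists of the local guarantees in \cite[Theorem~4 and Corollary~5]{zsl}, for which the Hessian condition is not needed.

\begin{thm}[Local guarantee]\label{thm:local}
Let $r=\rank(M^\star)=1$, let $\cA$ satisfy $\delta$-RIP, and let $0\le\epsilon\le(\sqrt5-1)/2$. A point with $\nabla f(x)=0$ satisfies $xx^T=M^\star$ under either of the following conditions:
\begin{itemize}
\item[(a)] $\|xx^T-M^\star\|_F\le\epsilon\|M^\star\|_F$ and $\delta^2<1-\dfrac{\epsilon^2}{2(1-\epsilon)}$;
\item[(b)] $f(x)<(1-\delta)\epsilon^2f(0)$ and $\epsilon^2\le1-\delta^2$.
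\end{itemize}
\end{thm}

The second is the extension to all ranks, which was suggested by the experiments in~\cite{zsl} and proved by R.~Y.~Zhang~\cite[Corollary~1.3]{z21}.

\begin{thm}[Arbitrary rank]\label{thm:rank}
Let $\rank(M^\star)\le r$, and let $\cA$ satisfy $\delta$-RIP with $\delta<1/2$. Then $X$ is a second-order critical point of (\ref{eq:prob}) if and only if $XX^T=M^\star$.
\end{thm}

\section{Related work}

\subsection{Proofs by optimizing over counterexamples}\label{sec:earlier}

The proof in~\cite{zsl} studies the smallest RIP constant for which a given $x$ can be a spurious second-order critical point. It has three stages. First, strong duality shows that this constant is the value of a semidefinite program. Second, the program is relaxed and its dual is solved, by way of a quasiconvex problem and a second-order cone program, to give a lower bound with two branches. Third, the bound is minimized over the length and angle of $x$. The proof for general rank in~\cite{z21} keeps this outline, adds a generalization of the Eckart--Young theorem, and ends with a minimization over three regions. Our proof needs none of these stages.

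\subsection{More general models}

The sharp threshold has since been established for nonquadratic losses~\cite{zbl,z22}, for noisy measurements and approximate critical points~\cite{z25}, and for nonsymmetric factorizations with nuclear norm regularization~\cite{mz}. T.~Zhang~\cite{tz} obtains it for the rank-constrained problem, together with a quantitative bound on negative curvature. Several of these works also give the larger threshold $1/(1+\sqrt{r^\star/r})$ when $r^\star=\rank(M^\star)<r$. The closest in spirit is~\cite{z25}, which connects the counterexample technique to escape directions. These results are more general than the ones proved here. Our step-by-step comparison is limited to the two proofs in Section~\ref{sec:earlier}, and individual steps below may have counterparts in the proofs of the more general results.

\subsection{Ingredients taken from earlier work}

Testing the Hessian along an explicit direction is the strategy of~\cite{bns,gjz}, where one also finds the alignment of factors used in Section~\ref{sec:rank}. Our direction, and the splitting of the error into tangent and normal parts, both occur inside the dual solution of~\cite{zsl}, and for general rank in~\cite{z21}. Applying RIP to a sum and a difference is a standard device~\cite{candes}, and weighted identities of this type give sharp constants for convex recovery~\cite{cz}. The counterexample is that of~\cite{zjsl,zsl}, written as a rank-1 perturbation of the identity as in~\cite{z25} and~\cite[Example~2]{mz}. Local guarantees based on the gradient alone appear in~\cite{zz}. What we add is the fixed pair of test matrices $2T\pm N$, which works at every point $x$ and leaves nothing to optimize.

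\section{Preliminaries}

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ for both the Euclidean inner product of vectors and the inner product $\tr(A^TB)$ of matrices. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_F$. Until Section~\ref{sec:rank}, we take $r=1$, write $M^\star=zz^T$, and denote the error at $x$ by $E=xx^T-zz^T$.

\subsection{The gradient and the Hessian}

For $y\in\R^n$, we have $f(x+ty)=\|\cA(E+t(xy^T+yx^T)+t^2yy^T)\|^2$. The coefficients of $t$ and $t^2$ give
\begin{align}
y^T\nabla f(x)&=2\ip{\cA(E)}{\cA(xy^T+yx^T)},\label{eq:grad}\\
y^T\nabla^2f(x)\,y&=2\|\cA(xy^T+yx^T)\|^2+4\ip{\cA(E)}{\cA(yy^T)}.\label{eq:hess}
\end{align}

\section{Main idea: Three test matrices}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:global}, first part]
If $xx^T=zz^T$, then $x$ minimizes $f$ and so is a second-order critical point. Conversely, let $x$ be a second-order critical point. Write $z=cx+w$ with $c\in\R$ and $w^Tx=0$, and set
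\[
S=xw^T+wx^T,\qquad T=(1-c^2)\,xx^T-cS,\qquad N=ww^T,\qquad\text{so that}\quad E=T-N.
\]
Every linear combination of these matrices has its columns in $\operatorname{span}\{x,z\}$, so RIP applies to it.

\emph{Step 1: Norms.} The matrices $xx^T$, $S$, $N$ are mutually orthogonal, and $\|S\|_F^2=2\|x\|^2\|w\|^2$. Hence $2T+N$ and $2T-N$ have the same squared norm $K\equiv4\|T\|_F^2+\|N\|_F^2$. By $a^2+b^2\ge2ab$,
\begin{equation}\label{eq:norms}
\begin{aligned}
K&=4(1-c^2)^2\|x\|^4+\|w\|^4+8c^2\|x\|^2\|w\|^2\\
&\ge4(1-c^2)\|x\|^2\|w\|^2+8c^2\|x\|^2\|w\|^2\;\ge\;2\|S\|_F^2 .
\end{aligned}
\end{equation}

\emph{Step 2: Optimality.} We have $T=xy^T+yx^T$ for $y=\frac12(1-c^2)x-cw$, so (\ref{eq:grad}) shows that $\cA(T)$ is orthogonal to $\cA(E)$. Since $2T-N=T+E$ and $2T+N=3T-E$, the Pythagorean theorem gives
\begin{equation}\label{eq:identity}
9\|\cA(2T-N)\|^2=9\|\cA(T)\|^2+9f(x)=\|\cA(2T+N)\|^2+8f(x).
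\end{equation}
Since $ww^T=T-E$, the same orthogonality turns (\ref{eq:hess}) into
\begin{equation}\label{eq:curv}
0\le w^T\nabla^2f(x)\,w=2\|\cA(S)\|^2-4f(x).
\end{equation}

\emph{Step 3: Restricted isometry.} Combining (\ref{eq:identity}) and (\ref{eq:curv}) gives the middle inequality below. The outer two follow from RIP and (\ref{eq:norms}):
\begin{equation}\label{eq:chain}
9(1-\delta)K\;\le\;9\|\cA(2T-N)\|^2\;\le\;\|\cA(2T+N)\|^2+4\|\cA(S)\|^2\;\le\;3(1+\delta)K .
\end{equation}
Thus $(1-2\delta)K\le0$. As $\delta<1/2$, we get $K=0$, so $T=N=0$ and $E=0$.
\end{proof}

The proof never divides by $\|x\|$ or $\|w\|$, so it covers $x=0$ and $x$ parallel to $z$ as written. It is also quantitative. If we assume only that $\nabla f(x)=0$, then (\ref{eq:norms}), (\ref{eq:identity}), and the equality in (\ref{eq:curv}) still hold. Since $K\ge\|E\|_F^2$, they give
\[
w^T\nabla^2f(x)\,w\le-3(1-2\delta)K\le-3(1-2\delta)\|xx^T-M^\star\|_F^2\qquad\text{for }\delta\le1/2 .
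\]

\section{A counterexample at the threshold}\label{sec:counter}

To obtain equality throughout (\ref{eq:chain}) at $\delta=1/2$, the map should shrink $2T-N$ and stretch everything orthogonal to it.

\begin{example}\label{exa}
Let $u=z/\|z\|$, let $v$ be a unit vector orthogonal to $u$, and put $D=uu^T-vv^T$. Identify $\R^{n\times n}$ with $\R^m$, where $m=n^2$. Let $\cA^\star$ multiply $D$ by $\sqrt{1/2}$, and multiply every matrix orthogonal to $D$ by $\sqrt{3/2}$. Take $x=(\|z\|/\sqrt2)\,v$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:global}, second part]
By construction, $\cA^\star$ satisfies $\delta$-RIP for all $\delta\in[1/2,1)$. Since $\|D\|_F^2=2$, we have $\|\cA^\star(M)\|^2=\frac32\|M\|_F^2-\frac12\ip{D}{M}^2$. The four claims are unchanged when $x$ and $z$ are scaled together, so let $z=u$. Then, for $y\in\R^n$,
\begin{align*}
f^\star(y)&=\tfrac32\left(\|y\|^4-2(u^Ty)^2+1\right)-\tfrac12(y^TDy-1)^2,\\
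\nabla f^\star(y)&=6\|y\|^2y-6uu^Ty-2(y^TDy-1)Dy,\\
\nabla^2f^\star(y)&=6\|y\|^2I+12yy^T-6uu^T-2(y^TDy-1)D-4Dyy^TD .
\end{align*}
At $y=x$ we have $\|x\|^2=1/2$, $u^Tx=0$, and $Dx=-x$. Therefore
\[
f^\star(x)=\tfrac34,\qquad\nabla f^\star(x)=0,\qquad\nabla^2f^\star(x)=8xx^T+3(I-uu^T-vv^T)\succeq8xx^T.\qedhere
\]
\end{proof}

The example explains the weight $2$ in our test matrices. With $z=u$, it has $T=\frac12vv^T$ and $N=uu^T$. So $2T-N=-D$ attains the lower RIP bound, while $2T+N$ and $S$ attain the upper one.

\section{Local recovery for the rank-1 problem}

Both parts of Theorem~\ref{thm:local} come from one lower bound on the error at a spurious critical point.

\begin{lem}\label{lem:local}
Let $\|z\|=1$, let $\cA$ satisfy $\delta$-RIP, and let $\nabla f(x)=0$. If $e=\|E\|_F$ satisfies $0<e^2\le4/5$, then $e^2\ge2(1-\delta^2)$.
\end{lem}

\begin{proof}
Keep the notation of Section~\ref{sec:main}, and put $g=\|T\|_F$ and $\omega=\|w\|^2\le1$. Then $e^2=g^2+\omega^2$ and $\ip{E}{T}=g^2$. The matrices $gE\pm eT$ have squared norms $2g^2e(e\pm g)$. Their images under $\cA$ have equal norms, because $\cA(T)$ is orthogonal to $\cA(E)$. By RIP, either $g=0$ or $(1-\delta)(e+g)\le(1+\delta)(e-g)$. In both cases $g\le\delta e$, and so $\omega^2\ge(1-\delta^2)e^2$.

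Next, $c^2\|x\|^2=1-\omega$ gives
\[
e^2\ge c^2\|S\|_F^2+\omega^2=\omega(2-\omega)=1-(1-\omega)^2 .
\]
As $e^2\le4/5$, this implies $2-\omega\ge1+1/\sqrt5>\sqrt2$. Hence $e^4\ge2\omega^2\ge2(1-\delta^2)e^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Scale so that $\|z\|=1$, and suppose that $e=\|E\|_F>0$. Note that $2\epsilon^2\le3-\sqrt5<4/5$. Under (a), we have $e^2\le\epsilon^2\le\epsilon^2/(1-\epsilon)<2(1-\delta^2)$. Under (b), RIP gives
\[
e^2\le\frac{f(x)}{1-\delta}<\epsilon^2f(0)\le2\epsilon^2\le2(1-\delta^2).
\]
Either way, $e^2<4/5$ and $e^2<2(1-\delta^2)$, which contradicts Lemma~\ref{lem:local}.
\end{proof}

\section{Extension to the rank-$r$ problem}\label{sec:rank}

Only Step~1 of the proof in Section~\ref{sec:main} makes real use of $r=1$. It carries over once the two factors are aligned.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $XX^T=M^\star$, then $X$ minimizes $f$. Conversely, let $X$ be a second-order critical point, and write $M^\star=ZZ^T$ with $Z\in\R^{n\times r}$. We may assume that $X^TZ$ is symmetric: given a singular value decomposition $X^TZ=P\Sigma Q^T$, replace $Z$ by $ZQP^T$. Write $Z=V+W$ with $V=XC$ and $X^TW=0$, and set
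\[
S=XW^T+WX^T,\qquad T=XX^T-VV^T-VW^T-WV^T,\qquad N=WW^T .
\]
Then $XX^T-M^\star=T-N$, and $T=XY^T+YX^T$ for $Y=\frac12X(I-CC^T)-WC^T$. All linear combinations of $S,T,N$ have their columns in the range of $[X,Z]$, and so have rank at most $2r$.

Because $X^TV=X^TZ$ is symmetric, expanding the squares gives
\[
\|XX^T-VV^T\|_F^2=\|X^TX-V^TV\|_F^2+\|XV^T-VX^T\|_F^2 .
\]
The matrices $XX^T-VV^T$, $VW^T$, $WV^T$, $N$ are mutually orthogonal. Hence $2T\pm N$ have the same squared norm $K=4\|T\|_F^2+\|N\|_F^2$, and
\begin{align*}
K&\ge4\|X^TX-V^TV\|_F^2+\|W^TW\|_F^2+8\ip{V^TV}{W^TW}\\
&\ge4\ip{X^TX-V^TV}{W^TW}+8\ip{V^TV}{W^TW}\\
&\ge4\ip{X^TX}{W^TW}=2\|S\|_F^2 ,
\end{align*}
where the last inequality uses $\ip{V^TV}{W^TW}=\|VW^T\|_F^2\ge0$. This is the conclusion of Step~1. Formulas (\ref{eq:grad}) and (\ref{eq:hess}) for the directional derivatives hold with matrices in place of vectors. Steps~2 and~3 therefore apply with the directions $Y$ and $W$, and give $T=N=0$.
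\end{proof}

\section{Conclusions}

The sharp RIP threshold for nonconvex matrix recovery can be proved without searching over measurement operators. Second-order optimality gives one inequality between the measurements of $2T-N$, $2T+N$, and $S$. At a spurious point, RIP turns this inequality into $3(1-\delta)\le1+\delta$, and the known counterexample attains equality in every step. We have treated only the symmetric, noiseless problem, and have not pursued the larger thresholds that hold under overparameterization.

\begin{thebibliography}{99}\small

\bibitem{bns} S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro. Global optimality of local search for low rank matrix recovery. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{cz} T.~T.~Cai and A.~Zhang. Sharp RIP bound for sparse signal and low-rank matrix recovery. \emph{Applied and Computational Harmonic Analysis}, 35(1):74--93, 2013.

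\bibitem{candes} E.~J.~Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{Comptes Rendus Math\'ematique}, 346:589--592, 2008.

\bibitem{gjz} R.~Ge, C.~Jin, and Y.~Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{mz} A.~D.~McRae and R.~Y.~Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

\bibitem{rfp} B.~Recht, M.~Fazel, and P.~A.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501, 2010.

\bibitem{zz} G.~Zhang and R.~Y.~Zhang. How many samples is a good initial point worth in low-rank matrix recovery? arXiv:2006.06915, 2020.

\bibitem{zbl} H.~Zhang, Y.~Bi, and J.~Lavaei. General low-rank matrix optimization: Geometric analysis and sharper bounds. arXiv:2104.10356, 2021.

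\bibitem{z21} R.~Y.~Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, version of April 2021.

\bibitem{z22} R.~Y.~Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

\bibitem{z25} R.~Y.~Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. \emph{SIAM Journal on Optimization}, 2025. Final version of~\cite{z21}.

\bibitem{zjsl} R.~Y.~Zhang, C.~Josz, S.~Sojoudi, and J.~Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{zsl} R.~Y.~Zhang, S.~Sojoudi, and J.~Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1901.01631.

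\bibitem{tz} T.~Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, revised version.

\end{thebibliography}

\end{document}
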